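\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blam}{{\bm{\lambda}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Range}{Range}

\title{On the consistency of multiparameter regularization\\ in polynomial functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
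\maketitle

\begin{abstract}
Multiparameter regularization in polynomial functional regression gives each degree its own penalty. We determine exactly for which parameter choices the estimated coefficients converge to the true ones. For Gaussian predictors whose eigenvalues have bounded successive ratios, the penalties of positive degree must be nondecreasing up to constant factors. Only degrees of equal parity need to be compared if the mean lies in the range of the covariance operator, and otherwise all of them do. We also find the parameter choices that are consistent for all bounded identifiable predictors. Both results use a convergence criterion for componentwise Tikhonov regularization that holds for any injective operator and allows unbounded parameter ratios.
\end{abstract}

\section{Introduction}

In functional regression a scalar response is explained by a curve. The fitted coefficient functions are often as important as the predictions, because they show which parts of the curve matter \cite{ramsay}. Polynomial functional regression (PFR) extends the linear model by terms of degrees $2,\dots,p$ and goes back to \cite{yao}. Error bounds for its one-parameter regularization can be found in \cite{hp}, and for functional responses in \cite{gupta}.

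Gizewski, Holzleitner, Mayer-Suess, Pereverzyev Jr.\ and Pereverzyev \cite{source} proposed a multiparameter (MP) scheme, in which the coefficient of degree $l$ is penalized with its own weight $\lambda_l$. They compute the models on a full product grid of weights and plot the errors of the coefficients. They also prove a bound for an aggregation of the models, assuming that the norms of the coefficients stay bounded. The convergence of the models themselves is not studied there. We therefore ask: \emph{for which choices of $\lambda_0,\dots,\lambda_p$ does the MP scheme recover the coefficients?}

The general theory of MP regularization does not settle this question. The usual convergence proof requires bounded ratios of the parameters, see e.g.\ \cite[Theorem 3.1]{ito}. Grasmair \cite[Theorem 3.3]{grasmair} allows arbitrary ratios, but needs every single penalty to be coercive, which a penalty on one degree is not. In finite dimensions the ratios are harmless, by the theorem of Stewart and Todd on scaled projections \cite{stewart,todd}. Infinite-dimensional versions of that theorem, for all weights that are diagonal in a given basis, are studied in \cite{antezana}. We are not aware of an earlier necessary and sufficient condition on the parameters for an ill-posed MP problem of the present kind.

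In PFR the ratios do matter. Let $x_j$ be the principal component scores of a centered Gaussian predictor and $\mu_j$ their variances. Then $n^{-1}\sum_{j\le n}x_j^2/\mu_j\to1$. Hence any term of degree $l$ can be imitated by a term of degree $l+2$ with very large coefficients, and the estimator prefers the imitation if it is cheaper. Meanwhile the excess risk may well tend to zero.

Our main findings are the following.
\begin{itemize}
\item For any injective operator and any prescribed ordering of the parameters, we characterize when componentwise Tikhonov regularization converges (Theorem \ref{thm:order}).
\item For Gaussian predictors, and for many others with independent scores, we give necessary and sufficient conditions for the consistency of the estimator of \cite{source} (Theorem \ref{thm:main}). For Brownian motion and $\lambda_l=N^{-a_l}$, where $N$ is the sample size, they read
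\[
0<a_l<\tfrac23\quad\text{and}\quad a_l\ge a_{l+2}\quad(l\ge1),\qquad a_0>\tfrac58a_2 .
\]
\item A parameter choice is consistent for all bounded identifiable predictors if and only if $\lambda_1,\dots,\lambda_p$ tend to zero at a common rate, no faster than $N^{-1/2}$, and $\lambda_0=O(\lambda_1)$ (Theorem \ref{thm:universal}).
\item The boundedness assumed in \cite{source} can fail on product grids. For the predictors of Theorem \ref{thm:main} it holds on their nondecreasing part, and passing to nondecreasing parameters costs only a constant factor in the standard excess risk bound (Corollary \ref{cor:agg}).
\end{itemize}

Section \ref{sec:setting} contains the setting and auxiliary estimates. Section \ref{sec:order} treats ordered parameters and exact data, Section \ref{sec:main} proves the consistency results, and Section \ref{sec:examples} works out examples.

\section{Setting}\label{sec:setting}

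\subsection{Notation and assumptions}

Let $H=L^2(\mathbb{I})$, $\mathbb{I}\subset\mathbb{R}^d$, and fix $p\ge1$. Only the symmetric part of a coefficient influences the response. We therefore let $L^2_l$ be the space of symmetric functions in $L^2(\mathbb{I}^l)$, with $L^2_0=\mathbb{R}$, and put $\LL=\bigoplus_{l=0}^pL^2_l$. The projection onto $L^2_l$ is denoted by $P_l$. We identify $u=(u_0,\dots,u_p)\in\LL$ with the polynomial
\[
u(x)=\sum_{l=0}^p\ip{u_l,x^{\otimes l}},\qquad x\in H,
\]
and write $\one=(1,0,\dots,0)$. If $x_j=\ip{x,\varphi_j}$ are the coordinates in an orthonormal basis of $H$, then the monomials $x^\alpha$, $|\alpha|\le p$, form an orthogonal basis of $\LL$, and $\norm{x^\alpha}^2=\alpha!/|\alpha|!\in[1/p!,1]$.

The predictor $X$ is a random element of $H$. Inside expectations, polynomials are evaluated at $X$. Put $\X=(1,X,\dots,X^{\otimes p})$ and $T=\E[\X\otimes\X]$, so that $\ip{Tu,v}=\E[uv]$. This is the operator $\mathbb{A}^*\mathbb{A}$ of \cite{source}.

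\begin{assumption}\label{ass:model}
We have $\E\norm{X}^{4p}<\infty$, and $X$ is identifiable, i.e.\ $T$ is injective. The response is $Y=u^+(X)+\varepsilon$ with $u^+\in\LL$. The noise $\varepsilon$ is independent of $X$ and has mean zero, variance $\sigma^2>0$ and a finite fourth moment.
\end{assumption}

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent samples and $T_N=\frac1N\sum_i\X_i\otimes\X_i$. For $\blam\in(0,\infty)^{p+1}$ we use the abbreviations
\[
\Lambda=\sum_{l=0}^p\lambda_lP_l,\quad M=(\Lambda+T)^{-1},\quad M_N=(\Lambda+T_N)^{-1},\quad R_\blam=M\Lambda,\quad \Delta=T-T_N.
\]
The MP estimator of \cite{source} and its population counterpart are
\[
u^N_\blam=M_N\frac1N\sum_{i=1}^NY_i\X_i,\qquad u_\blam=MTu^+ .
\]
The error $e=u^+-u_\blam=R_\blam u^+$ satisfies
\begin{equation}\label{eq:normal}
Te=\Lambda(u^+-e),
\end{equation}
and consequently
\begin{equation}\label{eq:zeta}
u^N_\blam-u_\blam=M_N\zeta,\qquad \zeta=\frac1N\sum_{i=1}^N\big(\varepsilon_i+e(X_i)\big)\X_i-Te,\qquad\E\zeta=0 .
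\end{equation}
The element $u_\blam$ attains the minimum in
\begin{equation}\label{eq:B}
\mathcal{B}(\Lambda)=\min_{u\in\LL}\big\{\E[(u-u^+)^2]+\ip{\Lambda u,u}\big\}.
\end{equation}
Comparison with $u=0$ shows that $\E[e^2]\le\E[(u^+)^2]$ for all $\blam$.

\begin{definition}
A \emph{rule} is a deterministic sequence $\blam=\blam(N)$. It is \emph{consistent} for $X$ if $\norm{u^N_\blam-u^+}\to0$ in probability for every $u^+\in\LL$.
\end{definition}

The symbols $\lesssim$ and $\asymp$ hide constants that are independent of $N$ and of the indices $j$ and $\alpha$. Between self-adjoint operators they refer to quadratic forms. Our main class of predictors is the following.

\begin{assumption}\label{ass:scores}
We have $X=m+\sum_{j\ge1}\sqrt{\mu_j}\,\xi_j\varphi_j$, where $(\varphi_j)$ is an orthonormal basis of $H$ and
\[
\mu_1\ge\mu_2\ge\dots>0,\qquad\sum_j\mu_j<\infty,\qquad\inf_j\mu_{j+1}/\mu_j>0 .
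\]
The scores $\xi_j$ are i.i.d.\ with mean zero, variance one, infinite support and $\E\xi_j^{4p}<\infty$. With the covariance operator $\Sigma=\sum_j\mu_j\varphi_j\otimes\varphi_j$, one of the following holds:
\begin{itemize}
\item[(a)] $m\notin\Range(\Sigma)$;
\item[(b)] $m=0$ and the scores are symmetric;
\item[(c)] $m\in\Range(\Sigma)\setminus\{0\}$ and the scores are Gaussian.
\end{itemize}
We put $\nu=1$ in case (a), and $\nu=2$ in cases (b) and (c).
\end{assumption}

This covers Gaussian predictors with an arbitrary mean and polynomially or exponentially decaying eigenvalues. It also covers bounded predictors, e.g.\ centered ones with uniform scores.

\subsection{Orthogonal polynomials and related auxiliary estimates}

We use the classical polynomial chaos expansion, see \cite{janson} for the Gaussian case. Let $\pi_0,\dots,\pi_p$ be the monic orthogonal polynomials of $\xi_1$, and put
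\[
\psi_\alpha(x)=\prod_j\mu_j^{\alpha_j/2}\,\pi_{\alpha_j}\Big(\frac{x_j-m_j}{\sqrt{\mu_j}}\Big),\qquad\mu^\alpha=\prod_j\mu_j^{\alpha_j},\qquad\rho_j=|m_j|+\sqrt{\mu_j}.
\]
Note that $\sum_j\rho_j^2<\infty$. The next lemma uses neither the bound on $\mu_{j+1}/\mu_j$ nor the alternatives (a)--(c).

\begin{lemma}\label{lem:chaos}
Let $X$ be as in Assumption \ref{ass:scores}.
\begin{itemize}
\item[(i)] The map $x^\alpha\mapsto\psi_\alpha$ extends to a bounded and boundedly invertible operator $V$ on $\LL$. The operators $V-I$ and $V^{-1}-I$ strictly lower the degree, in case (b) by even numbers only.
\item[(ii)] The operator $D=V^*TV$ satisfies $Dx^\alpha=d_\alpha x^\alpha$ with $d_\alpha\asymp\mu^\alpha$. In particular, $T$ is injective.
\item[(iii)] There is $L<\infty$ such that for all bounded linear maps $B_1,B_2$ from $\LL$ to Hilbert spaces
\begin{equation}\label{eq:moment}
\E\big[\norm{B_1\X}^2\norm{B_2\X}^2\big]\le L\,\E\norm{B_1\X}^2\,\E\norm{B_2\X}^2 .
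\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The $j$-th factor of $\psi_\alpha$ is a homogeneous polynomial of degree $\alpha_j$ in $(x_j,m_j,\sqrt{\mu_j})$. Hence the coefficient of $x^{\alpha-\gamma}$ in $\psi_\alpha$ is $O(\rho^\gamma)$, and it equals $1$ for $\gamma=0$. For a finite sum $u=\sum_\alpha c_\alpha x^\alpha$ the Cauchy--Schwarz inequality gives
\[
\norm{Vu}^2\lesssim\sum_\beta\Big(\sum_\gamma\rho^\gamma|c_{\beta+\gamma}|\Big)^2\le\Big(\sum_{|\gamma|\le p}\rho^{2\gamma}\Big)\,2^p\sum_\alpha c_\alpha^2\lesssim\norm{u}^2 .
\]
Since $V-I$ lowers the degree, $V^{-1}=\sum_{k=0}^p(I-V)^k$. For symmetric scores $\pi_k$ has the parity of $k$. This proves (i). By independence the $\psi_\alpha(X)$ are orthogonal and $\E[\psi_\alpha^2]\asymp\mu^\alpha$, which is (ii).

For (iii), let $u$ be a polynomial of degree at most $k\le p$ in finitely many coordinates. Write
\[
u(X)=\E[u]+\sum_j\sum_{a=1}^k\pi_a(\xi_j)\,u_{j,a},
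\]
where $u_{j,a}$ is a polynomial of degree less than $k$ in $\xi_1,\dots,\xi_{j-1}$. The terms indexed by $j$ are martingale differences. The inequalities of Burkholder and Minkowski, and orthogonality, give
\[
\norm{u(X)}_{L^4}^2\lesssim\E[u]^2+\sum_{j,a}\norm{u_{j,a}}_{L^4}^2,\qquad
\norm{u(X)}_{L^2}^2\asymp\E[u]^2+\sum_{j,a}\norm{u_{j,a}}_{L^2}^2 .
\]
Induction on $k$ yields $\E[u^4]\le L\,\E[u^2]^2$, and by continuity this holds on all of $\LL$. Thus $\E[u^2v^2]\le L\,\E[u^2]\E[v^2]$. Expanding both norms in \eqref{eq:moment} in orthonormal bases completes the proof.
\end{proof}

For $u\in\LL$ write $u=\sum_{a=0}^px_j^a\,u^{(j,a)}$, where the $u^{(j,a)}$ do not depend on $x_j$. The second part of the next lemma shows where the number $\nu$ comes from.

\begin{lemma}\label{lem:rigid}
Let Assumption \ref{ass:scores} hold and let $h\in\LL$ be a monomial.
\begin{itemize}
\item[(i)] Uniformly over $u\in\LL$ and all $j$ such that $h$ does not contain $x_j$,
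\begin{equation}\label{eq:cov}
\E[uh\,(x_j-m_j)]=\mu_j\big(\E[u^{(j,1)}h]+O(\rho_j\norm{u})\big).
\end{equation}
\item[(ii)] If $u\in\LL$ and $\E[uh\,x_j^\nu]=0$ for all $j$, then $\E[uh]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $h$ does not contain $x_j$, then by independence
\begin{equation}\label{eq:cov2}
\Cov(uh,x_j^k)=\sum_{a=1}^p\E[u^{(j,a)}h]\Cov(x_j^a,x_j^k),\qquad k=1,2 .
\end{equation}
Here $|\E[u^{(j,a)}h]|\lesssim\norm{u^{(j,a)}}$. Moreover $\sum_j\sum_{a\ge1}\norm{u^{(j,a)}}^2\lesssim\norm{u}^2$, because a monomial contains at most $p$ variables. We also have
\[
\Cov(x_j^a,x_j)=\E[(x_j^a-m_j^a)(x_j-m_j)]=O(\mu_j\rho_j^{a-1}),\qquad\Cov(x_j^a,x_j^2)=O(\rho_j^{a+2}),
\]
and the first covariance equals $\mu_j$ for $a=1$. This proves (i).

If $\nu=2$, the hypothesis of (ii) and \eqref{eq:cov2} give $(m_j^2+\mu_j)\E[uh]=O(\rho_j^3)$. Since $m_j^2+\mu_j\ge\rho_j^2/2$ and $\rho_j\to0$, we get $\E[uh]=0$. If $\nu=1$, they give
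\[
\frac{|m_j|}{\mu_j}\,|\E[uh]|\lesssim\sum_{a\ge1}\norm{u^{(j,a)}}
\]
for all large $j$. The right-hand side is square summable in $j$. The sequence $(m_j/\mu_j)$ is not, because $m\notin\Range(\Sigma)$. Again $\E[uh]=0$.
\end{proof}

\section{Multiparameter regularization with ordered parameters}\label{sec:order}

We first leave PFR aside. Let $T$ be any bounded, nonnegative and injective operator on a Hilbert space $\Hs=\bigoplus_{l=0}^p\Hs_l$, and define $P_l$, $\Lambda$ and $R_\blam$ as before. For $S\subset\{0,\dots,p\}$ let $P_S=\sum_{l\in S}P_l$ and $\Hs_S=P_S\Hs$. Following Corach, Maestripieri and Stojanoff \cite{corach}, we call $S$ \emph{compatible} if there is a bounded projection $\Pi_S$ onto $\Hs_S$ with
\[
P_ST(I-\Pi_S)=0 .
\]
In PFR this says that the best approximation by polynomials with degrees in $S$ exists in $\LL$ and depends continuously on the coefficients.

Let $\preceq$ be a reflexive and transitive relation on $\{0,\dots,p\}$. We call $S$ a \emph{lower set} if $l\preceq k\in S$ implies $l\in S$. A sequence of parameter vectors is \emph{ordered} if $\lambda_l=O(\lambda_k)$ whenever $l\preceq k$.

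\begin{theorem}\label{thm:order}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $R_\blam u\to0$ for every $u\in\Hs$ and every ordered sequence $\blam\to0$.
\item[(ii)] Every lower set is compatible.
\end{itemize}
\end{theorem}

If $l\preceq k$ for all $l,k$, then (ii) is trivial and we recover the classical case of bounded ratios. If $\preceq$ is equality, the theorem characterizes convergence for arbitrary ratios, in the spirit of \cite{stewart,todd,antezana}. PFR will need the relations in between.

\begin{proof}
Assume (ii), and let $\lambda_l\le K\lambda_k$ for $l\preceq k$. Put $\lambda^*_l=\min_{k\succeq l}\lambda_k$, so that $\lambda_l^*\le\lambda_l\le K\lambda^*_l$. Let $t_1<\dots<t_q$ be the distinct values of the $\lambda_l^*$. Then $S_i=\{l:\lambda_l^*\le t_i\}$ is a lower set, and we put $S_0=\emptyset$. There are finitely many such chains of sets, so we may assume that the chain is the same along the whole sequence.

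Let $e=R_\blam u$. Fix $i$ and write $S=S_i$, $F=S_i\setminus S_{i-1}$, and
\[
y=\Pi_Se=P_Se+r,\qquad r=\Pi_SP_{S^c}e .
\]
By compatibility and \eqref{eq:normal},
\[
0\le\ip{y,Ty}=\ip{y,Te}=\ip{\Lambda y,u-e}=\ip{\Lambda y,u+r-y}.
\]
Hence
\begin{equation}\label{eq:key}
t_i\norm{P_Fy}^2\le\ip{\Lambda y,y}\le\ip{\Lambda y,u+r}.
\end{equation}
Since $\Lambda\le Kt_i$ on $\Hs_S$, the Cauchy--Schwarz inequality gives $\ip{\Lambda y,y}\le Kt_i\norm{u+r}^2$. Therefore
\[
\norm{P_Fe}\le\sqrt K\norm{u}+(\sqrt K+1)\norm{\Pi_S}\,\norm{P_{S^c}e}.
\]
Using this for $i=q,q-1,\dots,1$ shows that $\norm{R_\blam}$ is bounded.

Now \eqref{eq:normal} gives $Te\to0$. As $T$ has dense range, $e$ and $y$ tend to zero weakly. Suppose that $P_{S^c}e\to0$ in norm, which is trivial for $i=q$. Then $r\to0$, and \eqref{eq:key} gives
\[
\norm{P_Fy}^2\le K\sum_{l\in S}|\ip{y,P_l(u+r)}|\to0 .
\]
Thus $P_Fe\to0$, and (i) follows by downward induction on $i$.

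Conversely, assume (i) and let $S$ be a lower set. Consider the ordered parameters $\Lambda=\eta P_S+\delta P_{S^c}$ with $0<\eta\le\delta$. There is a $\delta$ with $\sup_{\eta\le\delta}\norm{R_\blam}<\infty$. Otherwise $\norm{R_\blam}\to\infty$ along an ordered null sequence, contrary to the Banach--Steinhaus theorem. Fix such a $\delta$.

On $\Hs_{S^c}$ we have $B:=P_{S^c}R_\blam P_{S^c}=\delta P_{S^c}(\Lambda+T)^{-1}P_{S^c}\ge\delta/(\delta+\norm{T})$. For $v\in\Hs_{S^c}$ put $e_\eta=R_\blam B^{-1}v$. Then $\norm{e_\eta}\lesssim\norm{v}$ uniformly in $\eta$, and
\[
P_{S^c}e_\eta=v,\qquad P_STe_\eta=-\eta P_Se_\eta .
\]
A weak limit point $e$ as $\eta\to0$ satisfies $P_{S^c}e=v$, $P_STe=0$ and $\norm e\lesssim\norm v$. The two equations determine $e$, since $T$ is nonnegative and injective. So $\Pi_Sv=v-e$ on $\Hs_{S^c}$ and $\Pi_S=I$ on $\Hs_S$ define the required projection.
\end{proof}

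Let us return to PFR under Assumption \ref{ass:scores}. Unless stated otherwise we now use the order
\[
l\preceq k\quad\Longleftrightarrow\quad k-l\in\{0,\nu,2\nu,\dots\}.
\]
\emph{In case (c), the symbols $\psi_\alpha$, $V$ and $D$ will from now on refer to the centered predictor $X-m$.} Then in all three cases $P_lV^{\pm1}P_k=0$ unless $l\preceq k$.

\begin{lemma}\label{lem:compatible}
Under Assumption \ref{ass:scores} every lower set is compatible. Moreover $V^*TV\asymp D$, and $V^*T=DU$ for a bounded and boundedly invertible operator $U$.
\end{lemma}

\begin{proof}
In cases (a) and (b), Lemma \ref{lem:chaos} allows us to take $\Pi_S=VP_SV^{-1}$ and $U=V^{-1}$.

In case (c) let $m=\Sigma w$, and let $T_0$ be the operator $T$ of $X-m$. We use the coordinates
\[
t=\ip{w,x},\qquad x'=x-\frac{t}{\ip{w,m}}\,m\in w^\perp .
\]
The map $x\mapsto(t,x')$ is an isomorphism of $H$ onto $\mathbb{R}\oplus w^\perp$. It therefore preserves degrees and changes the norm of $\LL$ into an equivalent one. For both $X$ and $X-m$, the variables $t$ and $x'$ are uncorrelated, hence independent. In both cases $x'$ has the same centered Gaussian law, with an injective covariance on $w^\perp$.

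Let $\psi'_\beta$ be the orthogonal polynomials of $x'$. By Lemma \ref{lem:chaos}(i), every $u\in\LL$ has a unique expansion
\[
u=\sum_\beta q_\beta(t)\,\psi'_\beta(x'),\qquad\deg q_\beta\le p-|\beta|,\qquad\norm{u}^2\asymp\sum_\beta\norm{q_\beta}^2,
\]
where $\norm{q_\beta}$ is the Euclidean norm of the coefficients. The passage between $t^a(x')^\beta$ and $t^a\psi'_\beta$ adds only terms whose degree is lower by an even number. So for a lower set $S$ we have $u=P_Su$ if and only if each $q_\beta$ lies in $\operatorname{span}\{t^a:a+|\beta|\in S\}$. Furthermore,
\[
\ip{Tu,\tilde u}=\sum_\beta\E[(\psi'_\beta)^2]\;\E[q_\beta\tilde q_\beta].
\]
The same formula holds for $T_0$, with the last expectation replaced by the expectation $\E_0$ under the centered law of $t$.

We obtain $\Pi_S$ by projecting each $q_\beta$ onto the above span, orthogonally with respect to $\E[q\tilde q]$. These finite-dimensional projections depend only on $|\beta|$, so $\Pi_S$ is bounded. Likewise, on polynomials in $t$ of degree at most $k$ there is an invertible map $J_k$ with $\E[q\tilde q]=\E_0[(J_kq)\tilde q]$, and the two inner products are equivalent. Applying $J_{p-|\beta|}$ to each $q_\beta$ defines a bounded and boundedly invertible $J$ with $T=T_0J$, and we also get $T\asymp T_0$. Since $V^*T_0V=D$, we can take $U=V^{-1}J$.
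\end{proof}

For ordered parameters the resolvent can now be replaced by a diagonal one.

\begin{lemma}\label{lem:resolvent}
Let Assumption \ref{ass:scores} hold and let $\blam\to0$ be ordered. Then $R_\blam\to0$ strongly, and uniformly in $g\in\LL$
\begin{equation}\label{eq:resolvent}
\norm{Mg}\asymp\norm{(\Lambda+D)^{-1}V^*g}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Theorem \ref{thm:order} and Lemma \ref{lem:compatible}. In particular $\norm{R_\blam}$ is bounded. The operator $G=\Lambda^{-1}V^*\Lambda$ has the blocks $(\lambda_l/\lambda_k)P_kV^*P_l$ with $l\preceq k$. So $G$ is uniformly bounded, and for the same reason so is $G^{-1}$. For $B=(\Lambda+D)^{-1}V^*(\Lambda+T)$ the identity $V^*T=DU$ gives
\[
B=(\Lambda+D)^{-1}\Lambda\,G+(\Lambda+D)^{-1}D\,U,\qquad B^{-1}=R_\blam G^{-1}+(I-R_\blam)U^{-1}.
\]
Since $\Lambda$ and $D$ are diagonal and nonnegative, both operators are uniformly bounded. It remains to note that $BMg=(\Lambda+D)^{-1}V^*g$.
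\end{proof}

\section{Consistency of multiparameter regularized polynomial functional models}\label{sec:main}

For $t>0$ let us introduce the sums
\[
v_l(t)=\sum_{|\alpha|=l}\frac{\mu^\alpha}{(\mu^\alpha+t)^2},\qquad\theta_l(t)=\sum_{|\alpha|=l}\frac{\psi_\alpha(0)^2}{(\mu^\alpha+t)^2}.
\]
Our main result describes all consistent rules.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:scores}, a rule is consistent if and only if the following four conditions hold as $N\to\infty$:
\begin{itemize}
\item[(C1)] $\lambda_l\to0$ for $0\le l\le p$;
\item[(C2)] $v_l(\lambda_l)/N\to0$ for $1\le l\le p$;
\item[(C3)] $\lambda_l=O(\lambda_{l+\nu})$ for $1\le l\le p-\nu$;
\item[(C4)] $\lambda_0^2\,\theta_l(\lambda_l)\to0$ for $1\le l\le p$.
\end{itemize}
\end{theorem}

Conditions (C1) and (C2) are the usual requirements on bias and variance. The other two prevent the imitation of low degrees by higher ones. Note that (C3) is one-sided, so that the ratios $\lambda_{l+\nu}/\lambda_l$ may be unbounded.

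The proof needs two more lemmas. The first shows that the order in Lemma \ref{lem:resolvent} cannot be violated at any positive degree, whatever the remaining parameters are.

\begin{lemma}\label{lem:necessity}
Let Assumption \ref{ass:scores} hold and let $1\le l\le p-\nu$. If $\lambda_l\to0$ and $\lambda_{l+\nu}/\lambda_l\to0$ along a sequence, then $\norm{R_\blam}$ is unbounded along it.
\end{lemma}

\begin{proof}
Suppose that $\norm{R_\blam}$ is bounded, and write $s=\lambda_l$. Let $j$ be the first index with $\mu_j\le s$. Then $j\to\infty$ and $\mu_j\asymp\mu_{j+1}\asymp s$. Choose a unit vector $(w_j,w_{j+1})$ orthogonal to $(m_j,m_{j+1})$. With $i$ running over $\{j,j+1\}$, put
\[
\ell=\sum_iw_ix_i=\sum_iw_i(x_i-m_i),\qquad g=x_1^{l-1},\qquad e=R_\blam(\ell g),\qquad u=\ell g-e .
\]
Both $e$ and $u$ are bounded in $\LL$, and $Te=\Lambda u$.

Along a subsequence, $s^{-1}\sum_iw_i\mu_ie^{(i,1)}$ converges weakly to some $r\in\LL$. For a fixed monomial $h$ of degree $k-1\le p-1$, \eqref{eq:cov} gives
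\begin{equation}\label{eq:limit}
\frac{\lambda_k}{s}\ip{u,\ell h}=\frac1s\ip{Te,\ell h}\longrightarrow\E[rh].
\end{equation}
For $k=l+\nu$ the left-hand side tends to zero. Thus $\E[rg\,x_n^\nu]=0$ for every $n$, and Lemma \ref{lem:rigid}(ii) yields $\E[rg]=0$. Now \eqref{eq:limit} with $h=g$ shows that
\[
\E[e^2]+\ip{\Lambda u,u}=\ip{Te,e+u}=\ip{Te,\ell g}=o(s).
\]
In particular $\E[e^2]=o(s)$ and $P_lu\to0$.

For any fixed monomial $h\in\LL$, the Cauchy--Schwarz inequality now gives
\[
|\E[eh\,(x_i-m_i)]|\lesssim\sqrt{\mu_i\,\E[e^2]}=o(\mu_i).
\]
By \eqref{eq:cov} this means that $\ip{e^{(i,1)},Th}\to0$. The vectors $Th$ span a dense subspace, so $e^{(j,1)}$ and $e^{(j+1,1)}$ tend to zero weakly. However, since $P_lu\to0$, the coefficient of $g$ in $e^{(i,1)}$ is $w_i+o(1)$. This contradicts $w_j^2+w_{j+1}^2=1$.
\end{proof}

The second lemma passes from the sample to the population, without any prior restriction on the parameters. Its sufficiency part follows the resolvent arguments familiar from kernel regression \cite{caponnetto,smale}. Put
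\[
\V(\Lambda)=\tr(MTM)=\E\norm{M\X}^2,\qquad\N(\Lambda)=\tr(MT)=\E\ip{M\X,\X}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:NV}
\N^2\le\V\,\tr T .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let Assumptions \ref{ass:model} and \ref{ass:scores} hold. If $\V=o(N)$, then $u^N_\blam-u_\blam\to0$ in probability for every $u^+$. A rule is consistent if and only if $\V=o(N)$ and $R_\blam\to0$ strongly.
\end{lemma}

\begin{proof}
Both $\Delta$ and $\zeta$ are averages of centered i.i.d.\ terms. Hence \eqref{eq:moment} and $\E[e^2]\le\E[(u^+)^2]$ give
\begin{gather}
\E\norm{M^{1/2}\Delta M^{1/2}}_{\rm HS}^2\le\frac{L\N^2}N,\qquad\E\norm{M\Delta M^{1/2}}_{\rm HS}^2\le\frac{L\V\N}N,\label{eq:Delta}\\
\E\norm{M^{1/2}\zeta}^2\lesssim\frac{\N}N,\qquad\E\norm{M\zeta}^2\lesssim\frac{\V}N .\label{eq:noise}
\end{gather}
If $\N^2=o(N)$, it follows that $M_N\le2M$ with probability tending to one.

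Let $\V=o(N)$. Then $\N^2=o(N)$ by \eqref{eq:NV}. From $M_N=M+M\Delta M_N$ we obtain
\[
M_N\zeta=M\zeta+(M\Delta M^{1/2})(M^{-1/2}M_NM^{-1/2})(M^{1/2}\zeta)=O_P\Big(\sqrt{\V/N}\,\big(1+\N/\sqrt N\big)\Big).
\]
By \eqref{eq:zeta} this proves the first claim. For the second it remains to show that consistency implies $\V=o(N)$.

Take $u^+=0$, and let $\widehat\V$ and $\widehat\N$ be defined with $T_N$ in place of $T$. Conditionally on the $X_i$, the norm of $u^N_\blam=\frac1N\sum_i\varepsilon_iM_N\X_i$ has second moment $\sigma^2\widehat\V/N$ and fourth moment at most $3\,\E[\varepsilon^4](\widehat\V/N)^2$. By the Paley--Zygmund inequality, consistency forces $\widehat\V=o_P(N)$. The empirical version of \eqref{eq:NV} then gives $\widehat\N=o_P(\sqrt N)$.

We claim that $\N=o(\sqrt N)$. Otherwise $\N\ge\eta\sqrt N$ along a subsequence, for some $\eta>0$ with $L\eta^2\le1/2$. By continuity we can choose $t=t(N)\ge1$ with $\N(t\Lambda)=\eta\sqrt N$. By \eqref{eq:Delta} for $t\Lambda$, we have $t\Lambda+T_N\le2(t\Lambda+T)$ with probability at least $1/2$. On this event
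\[
\widehat\N(\Lambda)\ge\widehat\N(t\Lambda)\ge\tfrac12\tr\big((t\Lambda+T)^{-1}T_N\big).
\]
By \eqref{eq:moment} and Chebyshev's inequality the last trace is $\eta\sqrt N(1+o_P(1))$. This contradiction proves the claim.

With probability tending to one we therefore have $M_N\le2M$, and so $\norm{M^{-1/2}M_NT_N^{1/2}}\le\sqrt2$. The identity $M=M_N-M\Delta M_N$ then gives
\[
\norm{MT_N^{1/2}}_{\rm HS}\le\widehat\V^{1/2}+\sqrt2\,\norm{M\Delta M^{1/2}}_{\rm HS}.
\]
The left-hand side is $\V^{1/2}(1+o_P(1))$, again by \eqref{eq:moment} and Chebyshev's inequality. The last term is $o_P(\V^{1/2})$ by \eqref{eq:Delta}. Hence $\V=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a consistent rule, $R_\blam\to0$ strongly by Lemma \ref{lem:transfer}. Applying \eqref{eq:normal} to a $u^+$ with all components nonzero gives (C1). The Banach--Steinhaus theorem and Lemma \ref{lem:necessity} give (C3). For both directions of the proof we may therefore assume (C1) and (C3).

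Let $\blam'$ be obtained from $\blam$ by replacing $\lambda_0$ with $\lambda_0'=\min_{l\ge0}\lambda_l$. This sequence is ordered, so Lemma \ref{lem:resolvent} applies to it. Put $M'=(\Lambda'+T)^{-1}$ and $z=M'\one$. Since $\ip{V^*\one,x^\alpha}=\psi_\alpha(0)$, \eqref{eq:resolvent} gives
\begin{equation}\label{eq:z}
\norm{z}^2\asymp1+\sum_{l=1}^p\theta_l(\lambda_l).
\end{equation}
Since $V^*TV\asymp D$, it also gives
\begin{equation}\label{eq:V}
\V(\Lambda')\asymp\E\norm{(\Lambda'+D)^{-1}V^*\X}^2\asymp\tr\big((\Lambda'+D)^{-2}D\big)\asymp1+\sum_{l=1}^pv_l(\lambda_l).
\end{equation}

Let $\delta=\lambda_0-\lambda_0'\ge0$ and $z_0=\ip{z,\one}>0$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
Mg=M'g-c\,\ip{M'g,\one}\,z,\qquad c=\frac{\delta}{1+\delta z_0}.
\end{equation}
Take $g=Tu^+$ and recall that $M'Tu^+\to u^+$. We see that $R_\blam\to0$ strongly if and only if $c\norm z\to0$. As $c\le\delta$ and $\delta z_0/(1+\delta z_0)\le c\norm z$, this is equivalent to $\delta\norm z\to0$. Since $\lambda_0'z=R_{\blam'}\one\to0$, it is also equivalent to $\lambda_0\norm z\to0$, which by \eqref{eq:z} is (C4).

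Finally, if $c\norm z\to0$, then \eqref{eq:SM} shows that $\V(\Lambda)\asymp\V(\Lambda')$. By \eqref{eq:V}, the condition $\V(\Lambda)=o(N)$ is then (C2). Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\begin{remark}
The bound on $\mu_{j+1}/\mu_j$ was used only in Lemma \ref{lem:necessity}, so (C1)--(C4) are sufficient without it. We do not characterize the consistent rules for non-Gaussian scores outside cases (a) and (b), for instance for centered skewed scores.
\end{remark}

In \cite{source} the predictor is merely assumed to be bounded. Dependent scores also allow a low degree to imitate a high one, and then almost no freedom is left.

\begin{theorem}\label{thm:universal}
A rule is consistent for every bounded predictor satisfying Assumption \ref{ass:model} if and only if
\begin{equation}\label{eq:universal}
\lambda_0\lesssim\lambda_1\asymp\lambda_2\asymp\dots\asymp\lambda_p,\qquad\lambda_1\to0,\qquad\liminf_{N\to\infty}N\lambda_1^2>0 .
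\end{equation}
\end{theorem}

\begin{proof}
If $\norm\X\le\tilde\kappa$, then $|u_0|\le|u(X)|+\tilde\kappa\norm{u-P_0u}$. Hence $\norm u^2\lesssim\ip{Tu,u}+\norm{u-P_0u}^2$, and the same holds with $T_N$. Consequently,
\begin{equation}\label{eq:Mbound}
\norm M,\ \norm{M_N}\lesssim1/\lambda_1\qquad\text{whenever }\lambda_1\lesssim\min\{1,\lambda_2,\dots,\lambda_p\}.
\end{equation}

\emph{Sufficiency.} We apply Theorem \ref{thm:order} to the relation in which $l\preceq k$ unless $k=0<l$. Its only nontrivial lower set is $\{0\}$, which is compatible with $\Pi_{\{0\}}u=\E[u]\one$. Hence $R_\blam\to0$ strongly.

The operators $\lambda_1M$ are uniformly bounded, and $\lambda_1MT=\lambda_1(I-R_\blam)\to0$. As $T$ has dense range, $\lambda_1M\to0$ strongly. Dominated convergence gives $\lambda_1^2\V\to0$, and so $\V=o(N)$. Now
\[
M_N\zeta=(I+M_N\Delta)M\zeta,\qquad\norm{M_N\Delta}=O_P\Big(\frac1{\lambda_1\sqrt N}\Big)=O_P(1),
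\]
and $\E\norm{M\zeta}^2\le(\sigma^2+\tilde\kappa^2\norm e^2)\V/N\to0$. By \eqref{eq:zeta} the rule is consistent.

\emph{Necessity.} We first apply Theorem \ref{thm:main} with uniform scores in case (a). It gives $\blam\to0$ and $\lambda_1\lesssim\dots\lesssim\lambda_p$. Condition (C4) for $l=1$ says that $\lambda_0(\Sigma+\lambda_1)^{-1}m\to0$ for all $m\notin\Range(\Sigma)$. The same is clear for $m\in\Range(\Sigma)$. By the Banach--Steinhaus theorem, $\lambda_0/\lambda_1=\norm{\lambda_0(\Sigma+\lambda_1)^{-1}}$ is bounded.

Suppose that $N\lambda_1^2\le4^{-n}$ along a subsequence $N=N_n$. Choose integers $k_n$ with $2^{-n}/k_n\le\lambda_1(N_n)$. Let $(\mu_j)$ list, in decreasing order, the numbers $2^{-n}$ together with $k_n$ copies of $2^{-n}/k_n$, for all $n\ge1$. This sequence is admissible in Assumption \ref{ass:scores}. At $N=N_n$ we have $v_1(\lambda_1)/N\ge2^{-n}/(4N\lambda_1^2)\to\infty$, contrary to (C2). Hence $\liminf N\lambda_1^2>0$.

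It remains to show that $\lambda_p\lesssim\lambda_1$. Otherwise there is a subsequence $N_n$ along which
\[
a_n=(\lambda_1/\lambda_p)^{1/4}\le2^{-n},\qquad b_n=\lambda_p^{1/(2p)}\le2^{-n}.
\]
Name the coordinates of $H$ as $x_1,y_1,x_2,y_2,\dots$, and define a bounded predictor by
\[
x_n=b_n\xi_n,\qquad y_n=a_nb_n^p\,(\xi_n^p+\xi_n'/n),
\]
where all $\xi_n,\xi_n'$ are independent and uniform on $[-1,1]$. The pairs $(x_n,y_n)$ are independent, and their supports contain $0$ and have interior points. A polynomial that vanishes almost surely therefore vanishes on every finite-dimensional coordinate subspace. So $T$ is injective.

Let $u=u_\blam$ for $N=N_n$ and the target $u^+=x_n^p$, which has norm one. Inserting the linear form $y_n/a_n$ into \eqref{eq:B} gives $\mathcal{B}(\Lambda)\le\lambda_p(n^{-2}+a_n^2)$. Thus $\E[(u-x_n^p)^2]=o(b_n^{2p})$ and $P_pu\to0$. Let $\pi_p$ be the monic Legendre polynomial and $c=\E[\pi_p(\xi_n)^2]$. It follows that
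\[
\E[u\,\pi_p(\xi_n)]=(c+o(1))\,b_n^p .
\]
Now expand $u$ in powers of $x_n$ and $y_n$. The terms free of $y_n$ and of degree less than $p$ in $x_n$ contribute nothing to this expectation. The term with $x_n^p$ contributes $O(b_n^p\norm{P_pu})$, and the terms containing $y_n$ contribute $O(a_nb_n^p\norm u)$. Hence $\norm u\gtrsim1/a_n$ for large $n$, and $\norm{R_\blam}$ is unbounded.

By the Banach--Steinhaus theorem, $u_\blam$ is unbounded for some fixed $u^+$. For this target $\E\norm\zeta^2\le\tilde\kappa^2(\sigma^2+\E[(u^+)^2])/N$. Together with \eqref{eq:Mbound} and $\liminf N\lambda_1^2>0$, this gives $u^N_\blam-u_\blam=O_P(1)$. So the rule is not consistent.
\end{proof}

We now turn to the consequences for aggregation. Recall that the excess risk of $u$ is $\norm{T^{1/2}(u-u^+)}^2$, and that $\mathcal{B}(\Lambda)+\N(\Lambda)/N$ is its standard bound for Tikhonov regularization, cf.\ \cite{caponnetto}.

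\begin{corollary}\label{cor:agg}
Let Assumptions \ref{ass:model} and \ref{ass:scores} hold.
\begin{itemize}
\item[(i)] If a rule $\blam$ satisfies (C1) and (C2), then the rule $\lambda_l^\flat=\min_{k\ge l}\lambda_k$ is consistent. Its excess risk is $O_P(\mathcal{B}(\Lambda)+\N(\Lambda)/N)$, with the original $\Lambda$.
\item[(ii)] Let $\underline\lambda\le\overline\lambda\to0$ and $N\underline\lambda^2\to\infty$. Then for every $u^+$
\[
\sup\big\{\norm{u^N_\blam-u^+}:\underline\lambda\le\lambda_0\le\dots\le\lambda_p\le\overline\lambda\big\}\to0\quad\text{in probability.}
\]
\item[(iii)] Suppose in (ii) that $\overline\lambda/\underline\lambda\to\infty$ and $p>\nu$. Then for all $u^+$ in a dense $G_\delta$ subset of $\LL$, the models from the grid $\{\underline\lambda,\overline\lambda\}^{p+1}$ are not bounded in probability.
\end{itemize}
\end{corollary}

By (ii), any convex aggregation of any number of such nondecreasing models is consistent, however its weights depend on the data. By (iii), the boundedness hypothesis in the aggregation theorem of \cite{source} is a real restriction on product grids.

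\begin{proof}
(i) Put $n_l(t)=\sum_{|\alpha|=l}\mu^\alpha/(\mu^\alpha+t)$. Multiplication of monomials by $x_1^{k-l}$ shows that $v_l\lesssim v_k$ and $n_l\lesssim n_k$ for $l\le k$, uniformly in $t$. Hence $\blam^\flat$ satisfies (C2). It is an ordered null sequence, so Lemma \ref{lem:resolvent}, \eqref{eq:V} and Lemma \ref{lem:transfer} give consistency.

On the event $M_N\le2M$ we have $\norm{T^{1/2}M_N\zeta}\le2\norm{M^{1/2}\zeta}$. Applying this and \eqref{eq:noise} to $\blam^\flat$, we see that the excess risk is $O_P(\mathcal{B}(\Lambda^\flat)+\N(\Lambda^\flat)/N)$. Clearly $\mathcal{B}(\Lambda^\flat)\le\mathcal{B}(\Lambda)$. Since $V^{-1}$ does not raise the degree, $(\Lambda^\flat)^{1/2}V^{-1}(\Lambda^\flat)^{-1/2}$ is uniformly bounded, i.e.\ $V^*\Lambda^\flat V\gtrsim\Lambda^\flat$. With $V^*TV\asymp D$ this gives
\[
\N(\Lambda^\flat)\lesssim\tr\big((\Lambda^\flat+D)^{-1}D\big)\asymp\sum_ln_l(\lambda_l^\flat)\lesssim\sum_kn_k(\lambda_k).
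\]
On the other hand, $\N(\Lambda)=\tr f(\Lambda^{-1/2}T\Lambda^{-1/2})$ with $f(t)=t/(1+t)$. Moreover $P_kTP_k\gtrsim P_kDP_k$, because $P_kV^{-1}P_k=P_k$. The min-max principle yields $\N(\Lambda)\ge\tr f(P_kTP_k/\lambda_k)\gtrsim n_k(\lambda_k)$ for every $k$. Hence $\N(\Lambda^\flat)\lesssim\N(\Lambda)$.

(ii) The supremum of $\norm{R_\blam u^+}$ tends to zero, by Lemma \ref{lem:resolvent} applied to a sequence of maximizers. By \eqref{eq:zeta},
\[
\norm{u^N_\blam-u_\blam}\le\underline\lambda^{-1}\Big(\Big\lVert\frac1N\sum_i\varepsilon_i\X_i\Big\rVert+\norm\Delta\,\norm{R_\blam u^+}\Big),
\]
and the supremum of the right-hand side is $O_P(\underline\lambda^{-1}N^{-1/2})$.

(iii) Take $\lambda_1=\overline\lambda$ and all other parameters equal to $\underline\lambda$. By Lemma \ref{lem:necessity} and the Banach--Steinhaus theorem, $u_\blam$ is unbounded for $u^+$ in a dense $G_\delta$ set. Since $\V\le\underline\lambda^{-2}\tr T=o(N)$, Lemma \ref{lem:transfer} transfers this to $u^N_\blam$.
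\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The toy example revisited}

In the toy example of \cite{source} we have $p=2$, there is no noise, and $X$ has a density on the span of $\cos kt$, $k=0,\dots,5$, in $L^2[0,2\pi]$. The quadratic polynomials on this span form a space of dimension $28$, on which $T_N$ is almost surely injective for $N\ge28$. In finite dimensions every set is compatible. By Theorem \ref{thm:order}, applied to $T_N$, the models converge as $\blam\to0$ regardless of the ratios. The divergence described above therefore cannot appear in this example.

The limit is the symmetric part of the target. The quadratic coefficient used there is $\cos3t+\cos2t\cos2\tau$. Its antisymmetric part $(\cos3t-\cos3\tau)/2$ has norm exactly $\pi$, which explains the plateau at about $3.14$ reported in \cite{source}.

\subsection{Brownian predictors}

Let $\mu_j\asymp j^{-b}$ with $b>1$, and let $p\ge2$. For large $x$, the number of $l$-tuples of positive integers with product in $[x,2x)$ is of order $x\log^{l-1}x$. Summing over dyadic $x$ we find, as $t\to0$,
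\[
v_l(t)\asymp t^{-1-1/b}\log^{l-1}(1/t).
\]
Let $\nu=2$. Then $\psi_\alpha(0)=0$ unless $\alpha=2\gamma$. The three-term recurrence gives $\pi_{2k}(0)\ne0$, so that $|\psi_{2\gamma}(0)|\asymp\mu^\gamma$. Hence $\theta_l=0$ for odd $l$, and
\[
\theta_{2k}(t)\asymp t^{-1-1/(2b)}\log^{k-1}(1/t).
\]
By Theorem \ref{thm:main}, the rule $\lambda_l=N^{-a_l}$ is consistent if and only if
\[
0<a_l<\frac b{b+1}\quad(1\le l\le p),\qquad a_l\ge a_{l+2}\quad(1\le l\le p-2),\qquad a_0>\frac{2b+1}{4b}\,a_2 .
\]
Brownian motion on $[0,1]$ has $\mu_j=((j-\frac12)\pi)^{-2}$, and $b=2$ gives the conditions stated in the introduction.

Now let $p=2$ and add a drift. The drift $m(t)=t-t^2/2$ is the image under $\Sigma$ of the constant function $1$. It changes nothing, and $a_1$ and $a_2$ remain unrelated. For $m(t)=t$ we have $|m_j|=\sqrt2\mu_j$, so $\nu=1$, although this drift belongs to the Cameron--Martin space. Here $\theta_1(t)\asymp t^{-1/2}$ and $\theta_2(t)\asymp t^{-5/4}$, and the conditions become
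\[
\tfrac23>a_1\ge a_2>0,\qquad a_0>\max\big\{\tfrac14a_1,\tfrac58a_2\big\}.
\]

Finally, the failure can be seen in closed form. Take Brownian motion without drift, $p=2$ and the constant regression function $u^+=\one$. The problem \eqref{eq:B} is invariant under sign changes of the coordinates, so $u_\blam=c_0+\sum_{j\ge1}c_jx_j^2$. The coefficients minimize
\[
\Big(1-c_0-\sum_{j\ge1}c_j\mu_j\Big)^2+\lambda_0c_0^2+\sum_{j\ge1}(2\mu_j^2+\lambda_2)c_j^2,
\]
which gives
\[
c_0=\frac1{1+\lambda_0+\lambda_0Q},\qquad c_j=\frac{\lambda_0c_0\mu_j}{2\mu_j^2+\lambda_2},\qquad Q=\sum_{j\ge1}\frac{\mu_j^2}{2\mu_j^2+\lambda_2}\asymp\lambda_2^{-1/4}.
\]
Choose $\lambda_0=N^{-1/20}$ and $\lambda_1=\lambda_2=N^{-2/5}$. Either sequence would be consistent as a single parameter, and $u^N_\blam-u_\blam\to0$ in probability by Lemma \ref{lem:transfer}. The excess risk tends to zero, since $\mathcal{B}(\Lambda)\le\lambda_0$. Nevertheless, the estimated intercept tends to $0$ instead of $1$. The estimated quadratic coefficient, whose true value is zero, has a norm of order $N^{3/20}$.

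\begin{thebibliography}{99}

\bibitem{antezana}
J.~Antezana, G.~Corach, M.~Ruiz and D.~Stojanoff, Weighted projections and Riesz frames, \emph{Linear Algebra and its Applications} \textbf{402} (2005) 367--389.

\bibitem{caponnetto}
A.~Caponnetto and E.~De~Vito, Optimal rates for the regularized least-squares algorithm, \emph{Foundations of Computational Mathematics} \textbf{7} (2007) 331--368.

\bibitem{corach}
G.~Corach, A.~Maestripieri and D.~Stojanoff, Projections in operator ranges, \emph{Proceedings of the American Mathematical Society} \textbf{134} (2006) 765--778.

\bibitem{source}
E.~R. Gizewski, M.~Holzleitner, L.~Mayer-Suess, S.~Pereverzyev~Jr. and S.~V. Pereverzyev, Multiparameter regularization and aggregation in the context of polynomial functional regression, arXiv:2405.04147 (2024).

\bibitem{grasmair}
M.~Grasmair, Multi-parameter Tikhonov regularisation in topological spaces, arXiv:1109.0364 (2011).

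\bibitem{gupta}
N.~Gupta and S.~Sampath, Convergence analysis of function-on-function polynomial regression model, arXiv:2512.00549 (2025).

\bibitem{hp}
M.~Holzleitner and S.~V. Pereverzyev, On regularized polynomial functional regression, \emph{Journal of Complexity} \textbf{83} (2024) 101853.

\bibitem{ito}
K.~Ito, B.~Jin and T.~Takeuchi, Multi-parameter Tikhonov regularization, arXiv:1102.1173 (2011).

\bibitem{janson}
S.~Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).

\bibitem{ramsay}
J.~O. Ramsay and B.~W. Silverman, \emph{Applied Functional Data Analysis: Methods and Case Studies} (Springer, 2002).

\bibitem{smale}
S.~Smale and D.-X. Zhou, Learning theory estimates via integral operators and their approximations, \emph{Constructive Approximation} \textbf{26} (2007) 153--172.

\bibitem{stewart}
G.~W. Stewart, On scaled projections and pseudoinverses, \emph{Linear Algebra and its Applications} \textbf{112} (1989) 189--193.

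\bibitem{todd}
M.~J. Todd, A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, \emph{Operations Research} \textbf{38} (1990) 1006--1018.

\bibitem{yao}
F.~Yao and H.-G. M\"uller, Functional quadratic regression, \emph{Biometrika} \textbf{97} (2010) 49--64.

\end{thebibliography}

\end{document}
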